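# The Efficiency of Conditional Independence Tests on Discretized, Nearly Collinear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The test DCT of Sun et al. (2025a) infers conditional independence (CI) of latent Gaussian variables from discretized data. It binarizes every variable and estimates every correlation from a single $2\times2$ table. We ask whether the resulting loss of power stays bounded as the latent dependence becomes strong. For cuts at or near the medians, we determine the Fisher information of a discretized Gaussian vector up to factors that do not depend on its correlation matrix. The answer is an explicit sum over sets of at most four variables.

With at most two conditioning variables, DCT needs only a constant times the optimal sample size, at every null distribution. With three or more, the ratio is unbounded, and its worst case has exact order $\lambda_{\min}^{-1/2}$ in the smallest latent eigenvalue. Three-way tables do not remove this loss. One correction step based on four-way binary tables always does.

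## 1 Introduction

Constraint-based causal discovery deletes an edge whenever a CI test fails to reject, so lost power turns into missing edges. This matters especially for questionnaire items, ratings and diagnoses, which record a continuous quantity on a few levels.

Formally, $X=(X_1,\dots,X_p)$ is Gaussian and only a discretized version $\tilde X$ is observed. The null hypothesis is $X_1\perp\!\!\!\perp X_2\mid X_3,\dots,X_p$. DCT binarizes the data, solves a *bridge equation* for each pair, and regresses one variable on the others using the estimated correlations. Its authors suggest binarization as the cause of its limited power, and DCT-GMM (Sun et al., 2025b) removes that step while still working with pairs. Neither paper compares its test with the best possible one. Related work is discussed in App. B.

To see what pairs can miss, let $s_j$ be the sign of $X_j$. If $X_1+X_2+X_3$ is nearly zero, the three signs rarely agree, and the frequency of this rare event measures the small residual variance very precisely. The indicator of the event is
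$$\tfrac14(1+s_1s_2+s_1s_3+s_2s_3),$$
so the pairwise estimates jointly contain it. For four variables the corresponding indicator involves $s_1s_2s_3s_4$, and pairs no longer contain it. One might expect larger collinear sets to require ever larger tables. We show that the progression stops at four. Our contributions are:

- **An information formula.** We give matching upper and lower bounds on the Fisher information, in every direction and uniformly over correlation matrices (Thm. 3.1).
- **The efficiency of the bridge equations.** Up to constants, it equals a single number that measures how close some four variables are to collinearity (Thm. 3.2).
- **A dichotomy for CI testing.** DCT is optimal up to a constant for at most two conditioning variables, and for no larger number. A four-way correction is optimal up to a constant for each number of conditioning variables (Thm. 3.5).

## 2 Problem Setting and Need for Uniform Bounds

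**Problem setting.** Let $X\sim N(0,\Sigma)$, with $\Sigma$ positive definite and of unit diagonal. Unknown thresholds divide each $X_j$ into between $2$ and $M$ levels, and $\tilde X_j$ is its level. We observe $n$ independent copies of $\tilde X$. Binarization selects one threshold $h_j$ of each variable, its *cut*, and keeps $s_j=\operatorname{sign}(X_j-h_j)$.

**Assumption 2.1 (Central cuts).** $h_S^\top\Sigma_S^{-1}h_S\le\kappa^2$ for every set $S$ of at most four variables.

This says that the cuts of any four variables form a plausible joint value of those variables. It holds with $\kappa=0$, for every $\Sigma$, when the cuts are medians. Examples are signs, quartile scales, and symmetric scales with an even number of levels.

**Measuring efficiency.** A *direction* $(A,\eta)$ moves $\Sigma$ to $\Sigma+tA$ and moves the thresholds with velocity $\eta$. Here $A$ is symmetric with zero diagonal. Let $\partial$ be the derivative at $t=0$. For a linear space $\mathcal F$ of functions of $\tilde X$ and a smooth function $\psi(\Sigma)$, define
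$$
I_{\mathcal F}(A,\eta)=\sup_{f\in\mathcal F}\frac{(\partial\,\mathbb Ef)^2}{\operatorname{Var}f},\qquad
I_{\mathcal F}(A)=\min_\eta I_{\mathcal F}(A,\eta),\qquad
V_{\mathcal F}(\psi)=\sup_{A\ne0}\frac{(\partial\psi)^2}{I_{\mathcal F}(A)},
$$
where constant $f$ are excluded. Then $V_{\mathcal F}(\psi)$ is the asymptotic variance of the optimally weighted moment estimator based on $\mathcal F$ (Hansen, 1982). We use two kinds of space.

- For all functions of $\tilde X$ we write $I$ and $V$. Here $I(A,\eta)=\sum_K(\partial\mathbb P(K))^2/\mathbb P(K)$, summed over the cells $K$ of the full table. This is the Fisher information, and $V$ is the Cramér–Rao bound.
- For the space $\mathcal F_k$ of polynomials of degree at most $k$ in $s_1,\dots,s_p$, we write $I_k$ and $V_k$. These describe the best joint use of all $k$-way binary tables.

Clearly $I_2\le I_3\le I_4\le I$. The moments in $\mathcal F_2$ identify $(\Sigma,h)$ exactly, and matching them amounts to solving the bridge equations. Hence $V_2$ is the asymptotic variance of DCT.

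Let $\rho$ be the partial correlation of $X_1$ and $X_2$ given the rest. The regression coefficient tested by DCT is $\rho$ times a smooth positive factor. So, at a null distribution, $V_2(\rho)/V(\rho)$ is the limiting ratio of the sample sizes that DCT and an asymptotically optimal test need for equal power against local alternatives (van der Vaart, 1998, Chs. 14–15).

**Why must the bounds be uniform?** For fixed $p$ and bounded cuts, this ratio is bounded on any compact set of positive definite matrices. The question is what happens near singular matrices, which arise from redundant items and nearly deterministic mechanisms. Several collinearities can occur at once and at different scales, so the analysis of one limiting path does not settle it.

## 3 The Efficiency of DCT

**Notation.** For $S\subseteq\{1,\dots,p\}$ let $\Omega^S=(\omega^S_{ij})=\Sigma_S^{-1}$, and put
$$
w_S=\Big(\det\Sigma_S\prod_{i\in S}\omega^S_{ii}\Big)^{-1/2},\qquad
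\|A\|_S^2=\operatorname{tr}(\Omega^SA_S\Omega^SA_S),\qquad
\Delta_S=\max_{i\ne j\in S}\sqrt{1-\frac{(\omega^S_{ij})^2}{\omega^S_{ii}\omega^S_{jj}}}.
$$
Thus $\frac12\|A\|_S^2$ is the information in the undiscretized vector $X_S$, and $\Delta_S$ is small exactly when all partial correlations within $S$ are near $\pm1$. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $p,M,\kappa$, and $x\asymp y$ if also $y\lesssim x$. The constants never depend on $\Sigma$ or $A$.

We first compute the information, then compare the bridge equations with it, and finally turn to the CI test.

### 3.1 The Information in Discretized Observations

Define
$$
J_\Sigma(A)=\sum_{2\le|S|\le4}w_S\,\|A\|_S^2 .
$$

**Theorem 3.1 (Information formula).** For arbitrary thresholds, $I(A)\le C(p,M)\,J_\Sigma(A)$. Under Assumption 2.1,
$$
I_4(A)\asymp I(A)\asymp J_\Sigma(A).
$$

The proof is in Apps. A.1–A.4. Intuitively, $w_S$ is the order of the smallest cell probability in the binary table of $S$. An observation in that cell is about as informative as an undiscretized observation of $X_S$.

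The number four has a simple source. Suppose that $k+1$ variables satisfy one linear relation, involving all of them, up to noise of size $\epsilon$. Then $w_S\asymp\epsilon^k$, while $\|A\|_S^2$ grows at most like $\epsilon^{-4}$. The product can diverge only if $k\le3$.

The upper bound holds for all thresholds. So median splits are, up to a factor $C(p,M)$, at least as informative as any discretization with $M$ levels. Binarization at the median therefore cannot cause an unbounded loss.

### 3.2 The Efficiency of the Bridge Equations

The worst-case efficiency of the bridge equations at a given distribution is
$$
\operatorname{eff}=\min_{A\ne0}\frac{I_2(A)}{I(A)}=\min_\psi\frac{V(\psi)}{V_2(\psi)}.
$$

**Theorem 3.2 (Pairwise efficiency).** Under Assumption 2.1,
$$
\operatorname{eff}\asymp\min_{|S|=4}\Delta_S,
$$
where the minimum is $1$ if $p\le3$. Moreover, $I_3(A)=I_2(A)$ for all $A$ when $h=0$.

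The proof is in App. A.5. In the smallest case where the loss can be unbounded, there is also an exact formula, proved in App. A.6.

**Proposition 3.3.** Let $p=4$, $M=2$ and $h=0$. Let $P_s$ and $Q_s$ be the probabilities of the sign pattern $s$ under $N(0,\Sigma)$ and $N(0,\Sigma^{-1})$. Then
$$
\operatorname{eff}^{-1}=\operatorname{Var}_{s\sim P}\big(s_1s_2s_3s_4\,Q_s\big)\cdot\sum_s P_s^{-1}.
$$

### 3.3 Conditional Independence Test

Thm. 3.1 suggests correcting DCT with four-way tables. The estimator below is a one-step version of the limited-information estimators of Maydeu-Olivares and Joe (2005). What is new is its guarantee.

**Definition 3.4 (Four-way correction).** Let $\hat\theta=(\hat\Sigma,\hat h)$ be the DCT estimate. Consider the monomials $\prod_{j\in T}s_j$ with $1\le|T|\le4$. Let $\hat m$ be their sample mean, $\hat W$ their inverse sample covariance, $m(\theta)$ their model mean, and $\dot m$ its Jacobian at $\hat\theta$. Set
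$$
\hat\theta_4=\hat\theta+(\dot m^\top\hat W\dot m)^{-1}\dot m^\top\hat W\big(\hat m-m(\hat\theta)\big),\qquad
\hat V_4=\nabla\rho^\top(\dot m^\top\hat W\dot m)^{-1}\nabla\rho .
$$
The test compares $\sqrt n\,\rho(\hat\theta_4)/\hat V_4^{1/2}$ with the standard normal law.

By standard one-step theory, the test has the correct asymptotic level, and $\rho(\hat\theta_4)$ has asymptotic variance $V_4(\rho)$. It uses $O(p^4)$ moments and normal integrals of dimension at most four.

**Theorem 3.5 (Efficiency of CI tests).** Let $D=p-2$ be the number of conditioning variables, and let $\lambda_{\min}$ be the smallest eigenvalue of $\Sigma$. Consider null distributions satisfying Assumption 2.1.

1. If $D\le2$, then $V_2(\rho)\lesssim V(\rho)$.
2. If $D\ge3$, then $V_2(\rho)\lesssim\lambda_{\min}^{-1/2}V(\rho)$. For every such $D$ there is a family of null distributions, with binary data, $h=0$ and $\lambda_{\min}\to0$, along which
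$$V_3(\rho)=V_2(\rho)\asymp\lambda_{\min}^{-1/2}\,V(\rho).$$
3. For every $D$, $V_4(\rho)\lesssim V(\rho)$.

The proof is in App. A.7. DCT-GMM reduces to DCT on binary data, so the examples in part 2 apply to it as well.

## 4 Example: The Size of the Conditioning Set

Sun et al. (2025a) assess their test on two variables with common causes. We analyze this design as the noise shrinks. Let $Z\in\mathbb R^D$, $E_1$ and $E_2$ be independent and standard normal. Let $X$ be the standardized version of
$$
(\alpha^\top Z+\epsilon E_1,\ \ \beta^\top Z+\epsilon E_2,\ \ Z),
$$
and observe only its signs. Assume that all $\alpha_i$, all $\beta_i$, and all $\alpha_i\beta_j-\alpha_j\beta_i$ with $i\ne j$ are nonzero.

**Proposition 4.1.** As $\epsilon\to0$, the asymptotic variances have the following orders, with constants depending on $D,\alpha,\beta$.

| | $D=1$ | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|---|
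| Optimal $V(\rho)$, and four-way $V_4(\rho)$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ |
| DCT, $V_2(\rho)$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |

With undiscretized data the variance is $1$ for every $\epsilon$. The first row is therefore the unavoidable cost of discretization. In this design, DCT adds an unbounded cost of its own exactly when $D=3$.

## 5 Conclusion

For central cuts, the information in a discretized Gaussian vector is governed by the rarest cells of its two-, three- and four-way tables. Pairwise bridge equations jointly capture the first two kinds. This makes DCT optimal up to a constant with one or two conditioning variables, however strong the dependence. With more conditioning variables it can lose an unbounded factor, and four is the smallest order of table that always prevents this.

## References

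- C. Bhat, C. Varin, N. Ferdous (2010). A comparison of the maximum simulated likelihood and composite marginal likelihood estimation approaches in the context of the multivariate ordered response model. *Advances in Econometrics* 26.
- A. Christoffersson (1975). Factor analysis of dichotomized variables. *Psychometrika* 40.
- S. Dirksen, J. Maly, H. Rauhut (2022). Covariance estimation under one-bit quantization. *Ann. Statist.* 50.
- J. Fan, H. Liu, Y. Ning, H. Zou (2017). High dimensional semiparametric latent graphical model for mixed data. *JRSS B* 79.
- L. P. Hansen (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.
- A. Maydeu-Olivares, H. Joe (2005). Limited- and full-information estimation and goodness-of-fit testing in $2^n$ contingency tables. *JASA* 100.
- J. Mullahy (2016). Estimation of multivariate probit models via bivariate probit. *Stata Journal* 16.
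- B. Muthén (1978). Contributions to factor analysis of dichotomous variables. *Psychometrika* 43.
- R. L. Plackett (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- M. Stein, K. Barbé, J. Nossek (2016). DOA parameter estimation with 1-bit quantization: bounds, methods and the exponential replacement. arXiv:1602.05462.
- B. Sun, Y. Yao, G.-Y. Hao, Y. Qiu, K. Zhang (2025a). A conditional independence test in the presence of discretization. *ICLR*. arXiv:2404.17644.
- B. Sun, Y. Yao, X. Dong, Z. Liu, T. Liu, Y. Qiu, K. Zhang (2025b). A sample-efficient conditional independence test in the presence of discretization. *ICML*. arXiv:2506.08747.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A. Proofs and Derivations

### A.1 Reduction to four variables

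In Apps. A.1 and A.2, $\Sigma$ is any positive definite matrix, and constants depend only on $p$.

Fix $S$ with $q=|S|\ge2$, and write $w=w_S$ and $\Delta=\Delta_S$. Represent $X_i=\langle a_i,G\rangle$ for $i\in S$, with $G\sim N(0,I_q)$. Let $(b_i)$ be the basis dual to $(a_i)$. Its Gram matrix is $\Omega^S$. Put
$$
u_i=b_i/|b_i|,\qquad d_{ij}=\sqrt{1-\langle u_i,u_j\rangle^2},\qquad \bar A=\sum_{i,j\in S}A_{ij}b_ib_j^\top .
$$
Then $w=|\det(u_i)_{i\in S}|$, $\Delta=\max d_{ij}$, and $\|A\|_S$ is the Frobenius norm $\|\bar A\|$. We also view matrices as bilinear forms, and write $x\odot y=xy^\top+yx^\top$. Note that $|x||y|\le\|x\odot y\|\le2|x||y|$.

Let $\pi_i$ be the orthogonal projection onto $u_i^\perp=\operatorname{span}\{a_j:j\ne i\}$. Since $d_{ij}=\|\pi_i-\pi_j\|_{\rm op}$, the $d_{ij}$ satisfy the triangle inequality. Since $\bar A(a_j,a_k)=A_{jk}$, we have
$$m_i:=\|\pi_i\bar A\pi_i\|=\|A\|_{S\setminus i}.$$
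Schur complements give $\det\Sigma_{S\setminus i}=\omega^S_{ii}\det\Sigma_S$ and $\omega^{S\setminus i}_{jj}=\omega^S_{jj}d_{ij}^2$. With $L=\sum_{i\in S}w_{S\setminus i}m_i^2$, it follows that
$$
w=w_{S\setminus i}\prod_{j\ne i}d_{ij},\qquad w\,m_i^2\le L\prod_{j\ne i}d_{ij}\le L\Delta^{q-1}.\tag{1}
$$

**Lemma A.1 (Interpolation).** Let $i,j,k$ be distinct.

(a) We can write $\bar A=\zeta\,u_i\odot u_j+A'$, where $A'=\pi_i\bar A\pi_i+u_i\odot y$ and $|y|\le(m_i+m_j)/d_{ij}$. Also, $|\langle v,u_i\rangle|\le(|\pi_iv|+|\pi_jv|)/d_{ij}$ for every vector $v$.

(b) $\displaystyle\|\bar A\|\lesssim\frac{m_i}{d_{ij}d_{ik}}+\frac{m_j}{d_{ij}d_{jk}}+\frac{m_k}{d_{ik}d_{jk}}$.

*Proof.* (a) Write $\bar A=\pi_i\bar A\pi_i+u_i\odot y_0$. Multiplying by $\pi_j$ on both sides gives $\|(\pi_ju_i)\odot(\pi_jy_0)\|\le m_i+m_j$, and $|\pi_ju_i|=d_{ij}$. Take $y=\pi_jy_0$ and $\zeta=\langle y_0,u_j\rangle$. For the second claim, apply $\pi_j$ to $v=\pi_iv+\langle v,u_i\rangle u_i$.

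(b) Let $x,y$ be independent standard Gaussian vectors, and put $z_a=\langle u_a,y\rangle x-\langle u_a,x\rangle y\in u_a^\perp$. For $b\ne a$, the variable $\langle u_b,z_a\rangle/d_{ab}$ is distributed as the determinant of a standard Gaussian $2\times2$ matrix. In particular, $z_i,z_j,z_k$ almost surely span three distinct lines in the plane of $x$ and $y$. A quadratic form on a plane is determined by its values on three lines, so
$$
\bar A(x,x)=\sum_{a\in\{i,j,k\}}\bar A(z_a,z_a)\,\frac{\langle u_b,x\rangle\langle u_c,x\rangle}{\langle u_b,z_a\rangle\langle u_c,z_a\rangle},
$$
where $b,c$ are the two indices other than $a$.

For a small $\delta=\delta(q)>0$, each of the following events has probability above $0.9$:

- $|x|,|y|\le1/\delta$;
- $|\langle u_b,z_a\rangle|\ge\delta d_{ab}$ for all $a\ne b$;
- $|\bar A(x,x)|\ge\delta\|\bar A\|$.

For the last one, diagonalize $\bar A$ and condition on all coordinates except one whose eigenvalue has modulus at least $\|\bar A\|/\sqrt q$. Choose $x,y$ in all three events and use $|\bar A(z_a,z_a)|\le m_a|z_a|^2$. ∎

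**Lemma A.2.** Suppose $d_{ij}=\Delta$.

(a) The remainder in Lem. A.1(a) satisfies $w\|A'\|^2\lesssim\Delta^{q-3}L$.

(b) If two further indices $k,l$ satisfy $d_{il}\le d_{ik}\le d_{jk}$, then $w\|\bar A\|^2\lesssim\Delta^{q-5}L$.

(c) $w_S\|A\|_S^2\lesssim J_\Sigma(A)$ for sets $S$ of every size.

*Proof.* Part (a) follows from (1).

For (b), put $\delta=d_{ik}$. The triangle inequality gives $d_{jk}\ge\Delta/2$ and $d_{kl}\le2\delta$. By (1), both $wm_i^2$ and $wm_k^2$ are at most $2L\delta^2\Delta^{q-3}$, and $wm_j^2\le L\Delta^{q-1}$. Lem. A.1(b) gives $\|\bar A\|\lesssim(m_i+m_k)/(\delta\Delta)+m_j/\Delta^2$, which proves (b).

Part (c) is trivial for $q\le4$. If $q\ge5$, assign each of the other indices to the nearer of $i$ and $j$. Two of them go to the same one, so (b) applies after relabeling. Thus $w\|\bar A\|^2\lesssim L$, and induction on $q$ finishes the proof. ∎

### A.2 Adding independent noise

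**Lemma A.3.** $J_{\Sigma+R}(A)\lesssim J_\Sigma(A)$ for every diagonal $R\succeq0$.

*Proof.* It suffices to increase one diagonal entry, say the $k$th, and to apply the result $p$ times. Fix $S\ni k$ with $2\le q\le4$. Let $z^\top X_S$, with $z_k=1$, be the residual of $X_k$ on $X_{S\setminus k}$. The noise leaves $z$ unchanged and raises the residual variance from $\epsilon_0^2$ to some $\epsilon^2$. Let $\Omega^0$ be $\Omega^{S\setminus k}$ padded with zeros. The new precision matrix is $\Omega^0+zz^\top/\epsilon^2$. Hence, by (1), the new values are
$$
\|A\|_S^2=\|A\|_{S\setminus k}^2+\frac{2z^\top A_S\Omega^0A_Sz}{\epsilon^2}+\frac{(z^\top A_Sz)^2}{\epsilon^4},\qquad
w(\epsilon)=w_{S\setminus k}\prod_{j\ne k}d_{jk},
$$
where $d_{jk}=\epsilon/\sqrt{\epsilon^2+\tau_j^2}$ and $\tau_j=|z_j|/\sqrt{\Omega^0_{jj}}$.

Multiply the three terms by $w(\epsilon)$. The first product is at most $J_\Sigma(A)$. Since $w(\epsilon)/\epsilon^{q-1}$ is nonincreasing, the third product is at most its value at $\epsilon_0$. So is the second when $q\le3$. This settles $q\le3$.

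Let $q=4$ and $\tau=\min_j\tau_j$. For $\epsilon\ge\tau$, the function $w(\epsilon)/\epsilon^2$ is a nonincreasing function times a factor in $[2^{-1/2},1]$. It therefore remains to treat $\epsilon_0\le\epsilon\le\tau$.

In this range, use the geometry of the noisy matrix. We have $|\langle u_j,u_k\rangle|\ge2^{-1/2}$ for all $j\in S$, and $\bar A(u_k,u_k)=z^\top A_Sz/\epsilon^2$. Evaluating the decomposition of Lem. A.2(a) at $(u_k,u_k)$ gives $|\zeta|\le|z^\top A_Sz|/\epsilon^2+\|A'\|$. Thus
$$
w(\epsilon)\|\bar A\|^2\lesssim w(\epsilon)\,(z^\top A_Sz)^2/\epsilon^4+L .
$$
The first term was bounded above. The second is a sum of noisy terms with $q=3$, which were also bounded. ∎

### A.3 Proof of the upper bound in Thm. 3.1

Take $\eta=0$. There are at most $M^p$ cells, so it suffices to prove $|\partial\mathbb P(K)|\lesssim\sqrt{\mathbb P(K)J_\Sigma(A)}$ for each cell $K$. The constants below depend only on $p$.

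Write $K=\{T_1>0,\dots,T_N>0\}$ with $N\le2p$. Each $T_\nu$ is, up to sign, a coordinate minus a threshold, and every coordinate occurs. Fix a smooth $\Lambda\ge0$ supported in $[\frac12,2]$ with $\sum_{k\in\mathbb Z}\Lambda(t/2^k)=1$ for $t>0$. Then
$$
\mathbb 1_K=\sum_{k\in\mathbb Z^N}\Psi_k,\qquad \Psi_k=\prod_\nu\Lambda(T_\nu/2^{k_\nu}).
$$
The Gaussian score is integrable, so dominated convergence gives $\partial\mathbb P(K)=\sum_k\partial\,\mathbb E\Psi_k$.

**One box.** Fix $k$ and write $\Psi=\Psi_k$. Let $r_j$ be the smallest $2^{k_\nu}$ among the constraints on coordinate $j$. The function $\Psi$ is supported in the box
$$B_k=\{2^{k_\nu-1}\le T_\nu\le2^{k_\nu+1}\text{ for all }\nu\}\subset K,$$
whose $j$th side is at most $2r_j$. With $R=\operatorname{diag}(r_j^2)$, the quantities $\Psi$, $R^{1/2}\nabla\Psi$ and $R^{1/2}\nabla^2\Psi\, R^{1/2}$ are bounded by a constant.

Put $\Gamma=\Sigma+R$ and $F=\Gamma^{-1}A\Gamma^{-1}$. Let $w(\Gamma)$ and $\|A\|_\Gamma$ denote $w_S$ and $\|A\|_S$ for the matrix $\Gamma$ and the full index set. The heat equation for the normal density (Plackett, 1954) gives $2\,\partial\,\mathbb E\Psi=\mathbb E\operatorname{tr}(A\nabla^2\Psi)$. Substitute $A=(\Sigma+R)F(\Sigma+R)$ and integrate by parts once for each factor $\Sigma$:
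$$
2\,\partial\,\mathbb E\Psi=\mathbb E\big[(X^\top FX-\operatorname{tr}F\Sigma)\Psi+2X^\top FR\nabla\Psi+\operatorname{tr}(RFR\,\nabla^2\Psi)\big].
$$
Since $\Sigma,R\preceq\Gamma$, each of $\Sigma^{1/2}F\Sigma^{1/2}$, $\Sigma^{1/2}FR^{1/2}$ and $R^{1/2}FR^{1/2}$ has norm at most $\|A\|_\Gamma$. Write $X=\Sigma^{1/2}G$. By Cauchy–Schwarz,
$$
(\partial\,\mathbb E\Psi)^2\lesssim\|A\|_\Gamma^2\;\mathbb P(B_k)\;\mathbb E\big[\mathbb 1_{B_k}(1+|G|^2)^2\big].
$$
Let $x_0$ be the center of the box. Because $(1+|g|^2)^2\lesssim e^{|g|^2/4}$, the last expectation is at most a constant times
$$
\mathbb P(\sqrt2X\in B_k)\lesssim\mathbb E\,e^{-\frac12(\sqrt2X-x_0)^\top R^{-1}(\sqrt2X-x_0)}\le\Big(\frac{\det R}{\det(2\Sigma+R)}\Big)^{1/2}\le w(\Gamma).
$$
The final step uses $2\Sigma+R\succeq\Gamma$ and $(\Gamma^{-1})_{jj}\le r_j^{-2}$. Lems. A.2(c) and A.3 now give
$$
(\partial\,\mathbb E\Psi_k)^2\lesssim\mathbb P(B_k)J_\Gamma(A)\lesssim\mathbb P(B_k)J_\Sigma(A).\tag{2}
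$$

**Summing the boxes.** Given $K$, the vector $X$ has a log-concave density. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $H(t)=\mathbb P(T_\nu>t\mid K)$ is log-concave, with $H(0)=1$. Choose $t_0$ with $H(t_0)=\frac12$. Then $H(xt_0)\ge2^{-x}$ for $0\le x\le1$, and $H(xt_0)\le2^{-x}$ for $x\ge1$. Consequently
$$
\gamma_{\nu,l}:=\mathbb P(2^{l-1}\le T_\nu\le2^{l+1}\mid K)\lesssim2^{-|l-\log_2t_0|}.
$$
Since $\mathbb P(B_k\mid K)\le\min_\nu\gamma_{\nu,k_\nu}\le\prod_\nu\gamma_{\nu,k_\nu}^{1/N}$, we obtain
$$
\sum_k\sqrt{\mathbb P(B_k)}\le\sqrt{\mathbb P(K)}\,\prod_\nu\sum_l\gamma_{\nu,l}^{1/(2N)}\lesssim\sqrt{\mathbb P(K)}.
$$
Together with (2), this proves the bound. ∎

### A.4 Proof of the lower bound in Thm. 3.1

Fix any direction $(A,\eta)$ and abbreviate $\mathcal I_k=I_k(A,\eta)$. By definition, $(\partial\,\mathbb Ef)^2\le\mathcal I_k\,\mathbb Ef^2$ for $f\in\mathcal F_k$. Moving the cuts is equivalent to moving the mean of $X$ with the opposite velocity, which we call $\mu$. Changing the sign of a variable affects none of the claims.

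Fix $S$ with $q\le4$ and use the notation of App. A.1. Put $g_0=\sum h_ib_i$ and $v=v_S=\sum\mu_ib_i$. Then $|g_0|\le\kappa$, $|v|^2=\mu_S^\top\Omega^S\mu_S$, and $|\pi_iv|=|v_{S\setminus i}|$. Let $\phi$ be the standard normal density in the relevant dimension. For functions $f$ of the signs in $S$, we have $\partial\,\mathbb Ef=\mathbb E[f\,\ell(G)]$ with
$$
\ell(g)=\tfrac12\big(\bar A(g,g)-\operatorname{tr}\bar A\big)+\langle v,g\rangle .
$$
The sign pattern $s$ corresponds to the cone $K_s=g_0+\{\sum x_is_iu_i:x\in\mathbb R_+^q\}$, so
$$
\mathbb P(K_s)=w\int_{\mathbb R_+^q}\phi\Big(g_0+\sum_i x_is_iu_i\Big)dx.\tag{3}
$$
If $\bar A=u_i\odot u_j$ and $v=0$, then $\ell\phi$ is the mixed derivative of $\phi$ along $u_i$ and $u_j$. Integrating out $x_i$ and $x_j$ gives, in that case,
$$
\partial\mathbb P(K_s)=s_is_j\,w\int_{\mathbb R_+^{q-2}}\phi\Big(g_0+\sum_{k\ne i,j}x_ks_ku_k\Big)dx.\tag{4}
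$$

**Step 1: the cuts.** We show that
$$w_S|v_S|^2\lesssim\mathcal I_2\quad\text{for }|S|\le4.\tag{5}$$
For $q=1$, take $f=s_i$. Then $\partial\,\mathbb Ef=2\phi(h_i)\mu_i$, and $|h_i|\le\kappa$.

For $S=\{1,2\}$ we may assume $\sigma_{12}\ge0$. Then $w^2=1-\sigma_{12}^2$ and
$$|v|^2\asymp(\mu_1+\mu_2)^2+(\mu_1-\mu_2)^2/w^2.$$
The same formula for $g_0$ gives $|h_1-h_2|\lesssim w$. Take $f=s_1-s_2$. It vanishes unless $|X_1+X_2-h_1-h_2|\le|X_1-X_2-h_1+h_2|$. The sum $X_1+X_2$ has bounded density and is independent of the difference, so $\mathbb Ef^2\lesssim w$. Since $\partial\,\mathbb Ef=2\phi(h_1)\mu_1-2\phi(h_2)\mu_2$, we get $|\mu_1-\mu_2|\lesssim\sqrt{w\mathcal I_2}+w|\mu_2|$. This gives (5).

For $q=3,4$, equation (1) and induction give $w|\pi_iv|^2\lesssim\Delta^{q-1}\mathcal I_2$. Lem. A.1(a), applied to a pair with $d_{ij}=\Delta$, gives $w|v|^2\lesssim\Delta^{q-3}\mathcal I_2$.

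**Step 2: the correlations.** There is a unit vector $y$ with $|\langle y,u_i\rangle|\gtrsim1$ for all $i$, since a random unit vector works with positive probability. Let $s^*_i=\operatorname{sign}\langle y,u_i\rangle$, and let $f$ be the indicator of $K_{s^*}\cup K_{-s^*}$. For $x\in\mathbb R^q_+$ we have $|\sum x_is^*_iu_i|\gtrsim\sum x_i$. The change of variables in (3) therefore gives $\mathbb E[f(1+|G|^2)]\lesssim w$.

Write $\bar A=\zeta\,u_i\odot u_j+A'$ as in Lem. A.2(a). If $q=2$, take $A'=0$ instead, which is possible because $A$ has zero diagonal. The contributions (4) of the two cones have the same sign and have modulus $\gtrsim w$. Hence
$$|\zeta|\,w\lesssim|\partial\,\mathbb Ef|+w(\|A'\|+|v|).$$
If $f\in\mathcal F_k$, it follows that
$$
w\|\bar A\|^2\lesssim\mathcal I_k+w\|A'\|^2+w|v|^2 .
$$
The function $f$ is even in the signs. It therefore lies in $\mathcal F_2$ when $q\le3$, and in $\mathcal F_4$ when $q=4$. Using (5) and Lem. A.2(a) for $q=2,3,4$ in turn, we obtain
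$$
w_S\|A\|_S^2\lesssim\mathcal I_2\quad(|S|\le3),\qquad w_S\|A\|_S^2\lesssim\mathcal I_4\quad(|S|=4).\tag{6}
$$
Summing over $S$ and minimizing over $\eta$ gives $J_\Sigma(A)\lesssim I_4(A)$. ∎

### A.5 Proof of Thm. 3.2

**Lower bound.** By (6) and Thm. 3.1, it suffices to prove
$$\Delta\,w\|\bar A\|^2\lesssim\mathcal I_2\quad\text{for }S=\{1,2,3,4\}.\tag{7}$$
Put $m=\max_i(m_i+|\pi_iv|)$. Equations (1), (5) and (6) give $L\lesssim\mathcal I_2$ and $wm^2\lesssim\Delta^3\mathcal I_2$. Label the variables so that $d_{13}=\Delta$. Let $\vartheta\in(0,1/8]$ be a constant depending only on $\kappa$, chosen below.

If $2$ or $4$ is at distance at least $\vartheta\Delta$ from both $1$ and $3$, Lem. A.1(b) gives $\|\bar A\|\lesssim m/\Delta^2$, and (7) follows. If $2$ and $4$ are both within $\vartheta\Delta$ of $1$, or both within $\vartheta\Delta$ of $3$, then (7) follows from Lem. A.2(b).

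In the remaining case, relabeling and sign changes give $|u_1-u_2|,|u_3-u_4|\le2\vartheta\Delta$. Take
$$f=\tfrac14(s_1+s_2)(s_3+s_4)\in\mathcal F_2 .$$
Its support consists of the points $g_0+xu+x'u'$ with $x,x'\in\mathbb R$, where
$$u=(1-r)u_1+ru_2,\qquad u'=(1-r')u_3+r'u_4,\qquad r,r'\in[0,1].$$
There $f=\operatorname{sign}(xx')$, and the volume element is $w|xx'|\,dx\,dx'\,dr\,dr'$.

Fix $r,r'$. The parallelogram of $u$ and $u'$ has area $|u\wedge u'|\in[\Delta/2,3\Delta/2]$. Let $U$ be their span, and let $\xi,\xi'\in U$ be the basis dual to $u,u'$. Then $|\xi|\asymp|\xi'|\asymp1/\Delta$. Let $z$ be the projection of $g_0$ onto $U^\perp$, and let $Y$ be standard Gaussian in $U$. At the point $z+Y$ we have $x=\langle Y-g_0,\xi\rangle$ and $x'=\langle Y-g_0,\xi'\rangle$. With the weight $\gamma=w\,e^{-|z|^2/2}/(2\pi|u\wedge u'|)\asymp w/\Delta$, this gives
$$
\mathbb Ef^2=\iint\gamma\,\mathbb E|xx'|\,dr\,dr'\lesssim\frac w{\Delta^3},\qquad
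\partial\,\mathbb Ef=\iint\gamma\,T(\bar A,v)\,dr\,dr',\tag{8}
$$
where $T(\bar A,v)=\mathbb E[xx'\,\ell(z+Y)]$. Computing the Gaussian moments,
$$
T(\bar A,v)=\bar A(\xi,\xi')-\langle g_0,\xi\rangle\ell_1(\xi')-\langle g_0,\xi'\rangle\ell_1(\xi)+\big(\langle\xi,\xi'\rangle+\langle g_0,\xi\rangle\langle g_0,\xi'\rangle\big)\ell_0,
$$
where
$$\ell_1(t)=\bar A(z,t)+\langle v,t\rangle,\qquad \ell_0=\tfrac12\big(\bar A(z,z)-\operatorname{tr}\bar A|_{U^\perp}\big)+\langle v,z\rangle.$$

This expression is linear in $(\bar A,v)$ and evaluates them only on vectors in $\mathcal T=\{\xi,\xi'\}\cup U^\perp$. So if a form $B$ and a vector $\tilde v$ satisfy $|B(t,t')|\le\delta|t||t'|$ and $|\langle\tilde v,t\rangle|\le\delta|t|$ on $\mathcal T$, then $|T(B,\tilde v)|\lesssim\delta/\Delta^2$. Moreover, each $t\in\mathcal T$ has inner product $O(\Delta|t|)$ with $u$ and $u'$, and hence with $u_1$ and $u_3$.

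Decompose $\bar A=\zeta\,u_1\odot u_3+A'$ by Lem. A.1(a), and treat the two parts separately.

- We have $A'=\pi_1\bar A\pi_1+u_1\odot y$ and $v=\pi_1v+\langle v,u_1\rangle u_1$, where $|y|$ and $|\langle v,u_1\rangle|$ are at most $2m/\Delta$. So we may take $\delta\lesssim m$, which gives $|T(A',v)|\lesssim m/\Delta^2$.
- We have $T(u\odot u',0)=1$. For the difference $u_1\odot u_3-u\odot u'=(u_1-u)\odot u_3+u\odot(u_3-u')$, we may take $\delta\lesssim\vartheta\Delta^2$, with a constant independent of $\vartheta$. Choose $\vartheta$ so small that $T(u_1\odot u_3,0)\ge\frac12$.

Now (8) gives
$$
|\zeta|\frac w\Delta\lesssim|\partial\,\mathbb Ef|+\frac{wm}{\Delta^3}\lesssim\sqrt{\frac{w\,\mathcal I_2}{\Delta^3}}.
$$
Thus $\Delta w\zeta^2\lesssim\mathcal I_2$. Lem. A.2(a) bounds $A'$, and (7) follows.

**Upper bound.** This is trivial for $p\le3$. If $\psi$ depends only on $\Sigma_S$, its DCT estimate uses only the variables in $S$. Discarding the other variables therefore leaves $V_2(\psi)$ unchanged and cannot decrease $V(\psi)$. So we may assume $p=4$.

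We use an inequality that holds for every $p$. Suppose that only $\sigma_{12}$ moves. For $f\in\mathcal F_2$ we have $\partial\,\mathbb Ef=f_{12}\,\partial\,\mathbb E[s_1s_2]$, where $f_{12}$ is the coefficient of $s_1s_2$. For any fixed values $s'$ of the other signs, $f_{12}=\frac14\sum_{s_1,s_2}s_1s_2\,(f-\mathbb Ef)(s_1,s_2,s')$. Hence
$$
I_2(A)\le\frac{(\partial\,\mathbb E[s_1s_2])^2}{\min_{s_1,s_2}\mathbb P(s_1,s_2,s')}.\tag{9}
$$

Relabel so that $d_{34}=\Delta$, and change signs so that $|u_i-u_1|\le2\Delta$ for all $i$. For a nonconstant pattern $s$, the set $\{x\in[0,1/\Delta]^4:|\sum s_ix_i|\le1\}$ has volume $\gtrsim\Delta^{-3}$. On this set $\sum x_is_iu_i$ is bounded, so (3) gives $\mathbb P(K_s)\gtrsim w/\Delta^3$.

Take $\bar A=u_1\odot u_2$, which moves only $\sigma_{12}$. By (4),
$$\partial\,\mathbb E[s_1s_2]=4w\int_{\mathbb R^2}\phi(g_0+x_3u_3+x_4u_4)\,dx\lesssim w/\Delta .$$
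Inequality (9) with $s'=(+,-)$ gives $I_2(A)\lesssim w\Delta$. Thm. 3.1 gives $I(A)\gtrsim w$. Hence $\operatorname{eff}\lesssim\Delta$.

**Three-way tables.** Let $h=0$ and $\eta=0$. Odd functions of $s$ have mean zero for every $\Sigma$ and are uncorrelated with even functions. The supremum defining $I_3(A,0)$ may thus be restricted to even $f$, and these lie in $\mathcal F_2$. For even $f$, the mean $\mathbb Ef$ is an even function of $h$, so $\partial\,\mathbb Ef$ does not depend on $\eta$. Hence $I_3(A)\le I_3(A,0)\le I_2(A,\eta)$ for all $\eta$. ∎

### A.6 Proof of Prop. 3.3

By the parity argument just given, we may take $\eta=0$ and work in the 7-dimensional space of centered even functions in $L^2(P)$. The scores of the directions $A$ form a hyperplane in this space, and so do the centered pair products. The ratio $I_2(A)/I(A)$ is the squared cosine of the angle between a score and the second hyperplane. So $\operatorname{eff}$ is the squared cosine of the angle between the two normals.

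Put $\chi=s_1s_2s_3s_4$. The function $\chi/P_s$ is centered and orthogonal to all pair products, and its variance is $\sum_sP_s^{-1}$. For the other normal, expand $Q_s$ in sign monomials and use the arcsine law:
$$
16\chi Q_s=\chi-\sum_{i<j}s_is_j\,\tfrac2\pi\arcsin\rho_{kl\cdot ij}+\text{const},
$$
where $\rho_{kl\cdot ij}$ is the partial correlation of the complementary pair.

Hold this function fixed, and let $\phi_{ij}$ be the density of $(X_i,X_j)$. By the heat equation, the derivative of its mean in $\sigma_{ij}$ is
$$4\phi_{ij}(0,0)\Big(\mathbb E[s_ks_l\mid X_i=X_j=0]-\tfrac2\pi\arcsin\rho_{kl\cdot ij}\Big)=0.$$
So $\chi Q_s$, once centered, is normal to the scores. Finally, $\operatorname{Cov}(\chi Q_s,\chi/P_s)=\sum_sQ_s=1$. ∎

### A.7 Proof of Thm. 3.5 and Prop. 4.1

**The upper bounds in Thm. 3.5.** Part 3 follows from Thm. 3.1. Part 1 follows from Thm. 3.2, because for $p=4$ the null hypothesis forces $\Delta_{\{1,2,3,4\}}=1$. For any $S$,
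$$
d_{ij}^2=\frac{\operatorname{Var}(X_i\mid X_{S\setminus i})}{\operatorname{Var}(X_i\mid X_{S\setminus\{i,j\}})}\ge\lambda_{\min}(\Sigma_S)\ge\lambda_{\min}.\tag{10}
$$
With Thm. 3.2, this gives the inequality in part 2.

**Prop. 4.1.** We have $\Sigma=\Sigma_0+O(\epsilon^2)$, where $\Sigma_0$ has rank $D$. The conditions on $\alpha$ and $\beta$ say that any $D$ of the limiting variables are linearly independent. Also $\Sigma^{-1}=O(\epsilon^{-2})$, so $\lambda_{\min}\asymp\epsilon^2$. Thus $\Sigma_S$ has $\min(|S|,D)$ eigenvalues of order $1$, and the rest have order $\epsilon^2$. Since $\omega^S_{ii}=\det\Sigma_{S\setminus i}/\det\Sigma_S$, we get $w_S\asymp1$ for $|S|\le D$, and $w_S\asymp\epsilon^D$ for $|S|\in\{D+1,D+2\}$.

Define bounded vectors $z_1,z_2$ by $z_a^\top X=\epsilon E_a$. Differentiating the Schur complement gives $\partial\rho=z_1^\top Az_2/\epsilon^2$.

Let $A^0$ move only $\sigma_{12}$, at unit speed. In this direction $\partial\rho\asymp\epsilon^{-2}$, and $J_\Sigma(A^0)\lesssim1+\epsilon^{D-4}$. So $V(\rho)\gtrsim\epsilon^{-\min(D,4)}$.

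Conversely, for every $A$, Lem. A.2(c) gives $(\partial\rho)^2\le\|A\|^2_{\{1,\dots,p\}}\lesssim\epsilon^{-D}J_\Sigma(A)$. The pair $\{i,j\}$ contributes $2A_{ij}^2(1+\sigma_{ij}^2)(1-\sigma_{ij}^2)^{-3/2}\ge A_{ij}^2$ to $J_\Sigma(A)$, so also $(\partial\rho)^2\lesssim\epsilon^{-4}J_\Sigma(A)$. With Thm. 3.1, this proves the first row of the table.

For $D\le2$, the second row follows from part 1 of Thm. 3.5. For $D\ge4$, it follows from Thm. 3.2 and (10), since all $4\times4$ principal submatrices stay well conditioned.

For $D=3$, the inequality in part 2 gives $V_2(\rho)\lesssim\epsilon^{-4}$. No coordinate vanishes at a nonzero point of the line $\{z\in\mathbb R^3:\alpha^\top z=\beta^\top z=0\}$. Let $s'$ be the signs of such a point. All four sign patterns of $(\alpha^\top z,\beta^\top z)$ occur near it, so the four probabilities in (9) have positive limits. The numerator of (9) is bounded, because $|\sigma_{12}|$ stays away from $1$. Hence $I_2(A^0)\lesssim1$ and $V_2(\rho)\gtrsim\epsilon^{-4}$.

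**The examples in Thm. 3.5.** Take the design with three common causes, and append $D-3$ independent conditioning variables. This leaves $\partial\rho$ unchanged and cannot decrease $J_\Sigma$. It multiplies the four probabilities in (9) by $2^{3-D}$. Hence $V(\rho)\lesssim\epsilon^{-3}$ and $V_2(\rho)\gtrsim\epsilon^{-4}$, while $\lambda_{\min}\asymp\epsilon^2$. Finally, $V_3=V_2$ by Thm. 3.2. ∎

## Appendix B. Related Work

The closest works are DCT and DCT-GMM (Sun et al., 2025a,b). The first derives the null distribution of the test. The second shows that using all cells of each two-way table lowers the variance. Bridge functions were used earlier for latent graph estimation by Fan et al. (2017).

Estimation from low-order margins goes back to Christoffersson (1975) and Muthén (1978). Maydeu-Olivares and Joe (2005) treat margins of any order. Simulation studies of multivariate probit and ordered response models report little or no loss from using pairs (Bhat et al., 2010; Mullahy, 2016). For central cuts, Thm. 3.2 identifies exactly when the worst-case loss stays bounded.

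In signal processing, Stein et al. (2016) use the information in pairwise sign products as a computable lower bound on the Fisher information of one-bit data. Thm. 3.2 determines how far that bound can be from the truth. Dirksen et al. (2022) bound the operator-norm error of the arcsine estimator and observe that strong correlation can help it. We know of no earlier two-sided bound on the information that is uniform over correlation matrices in general dimension.

Dyadic partitions of unity, Gaussian integration by parts and Lagrange interpolation, which the proofs use, are standard tools. Equation (4) is a form of Plackett's identity.

## Appendix C. Limitations

The constants depend on $p$, $M$ and $\kappa$, and we have not optimized them. Efficiencies are limits as $n\to\infty$ at a fixed distribution, and we ran no simulations. The benchmark $V$ assumes that every variable is discretized.

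The lower bound in Thm. 3.1 needs some condition on the cuts. For two binary variables with fixed $h_1\ne h_2$ and $\sigma_{12}\to1$, the information tends to zero while $J_\Sigma$ diverges. We do not know whether the comparison $I_4\asymp I$ holds without Assumption 2.1.
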